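# Neural Program Repair: Gradient Descent on Four Weights of a Specially Compiled Network Finds a Smallest Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

Programs can be compiled into analog recurrent networks, and it has been proposed that training will then correct their mistakes. We give a compiler for which this provably happens. It turns a decision program with a polynomial time budget into one finite network of linear size, which runs the program with polynomial slowdown. Four weights are trainable and the rest are frozen. The loss is the absolute or squared error of two outputs, one of which has a constant target.

For every finite training set, every batch size and every sufficiently small constant step size, stochastic gradient descent in exact arithmetic drives this loss to its infimum from almost every initial value of the four weights. The network comes to compute, on inputs of all lengths, a program nearest to the original among those with the fewest training errors within the budget. With polynomially many trainable weights, the same method reproduces any polynomial-time learner in polynomially many steps, on the training sets that the learner fits.

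## 1 Introduction

An expert's program works on inputs of every length, but it may be wrong. A neural network can be corrected by examples, but it does not know what the expert knows. Siegelmann (1994) proposed to combine the two in four steps:

1. Write the expert's knowledge as a program in the language NEL.
2. Compile the program into a recurrent network.
3. Prepare the network for learning.
4. Train it on examples, so that the mistakes of the program are fixed.

She solved the second step and left the fourth for future work. The prospects have looked poor since. A network of fixed size has far fewer weights than a large training set has examples, and a small change of its weights generally does not produce another program. Bunel *et al.* (2016) regard gradient descent on networks compiled in this way as infeasible, and Gaunt *et al.* (2016) find many local optima in a differentiable interpreter.

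We show that with a different compiler the fourth step succeeds on every finite training set, provided that most of the network stays frozen. The idea is to compile twice. The expert's program is compiled into the dynamics of the neurons, and a second program, which repairs the first, is compiled into the shape of the loss.

### 1.1 The Network Model

A network has finitely many neurons, updated by

$$\xi_i(t+1)=\sigma\Big(\sum_j A_{ij}\xi_j(t)+\sum_j A'_{ij}I_j(t)+c_i\Big),\qquad \sigma(s)=\min(1,\max(0,s)).$$

The lines $I_j$ deliver a binary string $x$ and mark its end. There are $D$ *trainable* edges, with weights $\theta\in\mathbb R^D$. All other weights are rational and frozen. Precision is unlimited.

There are two output neurons, a *data line* and a *validation line*. We write $p(\theta,x)$ and $v(\theta,x)$ for their limits in time, and say that a line *settles* if it is eventually constant. On an example $(x,y)$ with $y\in\{0,1\}$ the targets are $y$ and $1$, and the loss is

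$$|p-y|^q+|v-1|^q,\qquad q\in\{1,2\}.\tag{1}$$

For $q=2$ this equals the mean squared error between the affine readout $(v-p,\ v+p-1)$ and the one-hot code of $y$.

A *training set* $S$ is a list of $m\ge1$ examples, possibly with repetitions or contradictions. Stochastic gradient descent (SGD) is the iteration

$$\theta_{t+1}=\theta_t-\eta\,\nabla\ell_{S_t}(\theta_t),$$

where $\ell_{S_t}$ is the mean loss on the batch $S_t$. A batch is either all of $S$ or a uniform sample from $S$, with replacement, of any prescribed positive size. Batches are independent of each other and of $\theta_0$. The step size $\eta$ is constant, and there are no restarts and no added noise.

### 1.2 The Learning Power

We prove the following for our networks, for every sufficiently small step size. The network does not depend on the step size or the batch sizes.

1. Fix an effective list of total decision programs. One network with four trainable weights serves all training sets. From almost every initial point, SGD almost surely converges to the first listed program with the fewest training errors. From a random initial point, the number of steps is polynomial in that program's index and the other parameters (Theorem 1).
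2. Suppose that $k$ edits make a program of length $n$ correct within its time budget. Then $(n+k)^{O(k)}$ steps, up to a polynomial in the other parameters, find a repair that fits the data. A sample of size $O(k\log(n+k))$ suffices for any fixed accuracy and confidence (Corollary 1).
3. Allow $O(mN)$ trainable weights for $m$ examples of length at most $N$. Then SGD from a random initial point reproduces any given polynomial-time learner in polynomially many steps, whenever that learner fits the data (Theorem 2).

These are existence results. The exponents are very large, and some weights grow without bound while the computed function converges. The validation line is essential to the construction, since it lets the network add a penalty of its own design to the loss.

### 1.3 Previous Related Work

Correcting rules by training was studied experimentally for propositional theories (Towell, Shavlik, & Noordewier 1990), automata (Omlin & Giles 1996) and compiled programs (Silva, Thorén, & Monperrus 2025). Papazov, D'Angelo, & Flammarion (2026) prove exact recovery of an interpreter by differentiable training, using observed execution trajectories. We use only inputs and outputs.

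The closest work is by Abbe & Sandon (2020) and Abbe *et al.* (2021), who show that gradient descent on suitable networks can emulate efficient learners. We take from them the ideas of keeping an algorithm's state and clock in the weights and of reading the sample through gradients. Their networks grow with the problem and use a prescribed initialization and step size. Goel *et al.* (2022) allow random initialization, but use restarts and a network that grows with the data. Our first network is fixed once and for all, and both of ours converge from almost every initial point at all small step sizes.

Yarotsky (2024) constructs two-parameter models whose gradient flow, from a fixed point, learns most targets drawn from a given finite-dimensional distribution. He also proves a topological obstruction, which we adapt in Section 4. Other global convergence theorems use a width that grows with the sample (Allen-Zhu, Li, & Song 2019) or injected noise (Geman & Hwang 1986). Kawaguchi & Kaelbling (2020) remove bad local minima with an extra neuron and a penalty, but this does not make descent reach the optimum.

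Computations were embedded in smooth landscapes by Fearnley *et al.* (2021). Our search is learning by enumeration (Gold 1967). Pulling a small exceptional set back along the descent map follows Lee *et al.* (2016).

### 1.4 Programming Gradient Descent

How does one make gradient descent execute a statement?

**Example 1.1** Descent on the term $\kappa\,(w-5)^2$ carries out the assignment $w:=5$. Let $\alpha(z)$ rise smoothly from $0$ at $z=-1$ to $1$ at $z=1$, and be constant elsewhere. Then

$$\textbf{If } z>0 \textbf{ then } w:=5$$

is carried out by the term $\kappa\,\alpha(z)(w-5)^2$, provided that $|z|\ge1$. Since $\alpha'(z)=0$ there, reading $z$ does not disturb it. If $5$ is replaced by a number computed from the current example, $w$ moves toward the mean of that number over $S$. To run statements in sequence, let their factors $\kappa$ depend on a further weight, the *clock*, along which the loss slopes downward. □

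Three difficulties remain. A bounded loss must pay for infinitely many statements, so their terms must fade. Replacing the current program can change the loss of an example by a constant, which dwarfs those terms. Finally, the initial weights need not encode any legal state.

### 1.5 The Organization of the Paper

Section 2 defines a small language of training scripts. Section 3 compiles a script into a loss and the loss into a network. Section 4 derives the theorems. Throughout, $C$ denotes a sufficiently large absolute constant, not always the same one.

## 2 Syntax of Training Scripts

A script has $D-1$ variables, of two **data types**: *counters* hold integers and *flags* hold signs. Two disjoint $d$-tuples of counters, $a$ and $b$, are the *slots*. One flag $z$ is the *selector*. Slot $a$ is *active* when $z<0$, and slot $b$ when $z>0$.

A *library* is a family of functions $Q_u:\{0,1\}^*\to\{0,1\}$, $u\in\mathbb Z^d$, computed by one algorithm from $u$ and $x$. Let $\operatorname{err}(u)$ be the fraction of $S$ on which $Q_u$ is wrong.

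There are three **statements** of *range* $K$. In each, $f$ takes integer values in $[-K,K]$.

1. **Round.** This changes no value. It will tidy the analog representation.
2. **If $G$ then $w:=f$.** Here $w$ is a counter and $f$ is a function of the other counters. The guard $G$ is *true*, $\zeta>0$ or $\zeta<0$, for a flag $\zeta$. It must be $z>0$ if $w$ belongs to $a$, and $z<0$ if $w$ belongs to $b$. Thus the active slot is never written.
3. **Test $\zeta$ by $f$.** Here $f$ is a function of the counters and of an example. The flag $\zeta$ receives the sign of the mean $F$ of $f$ over $S$.

A test is *decisive* if, for all values of the counters, $|F|\ge4$ and, in case $\zeta=z$, also $F\cdot(\operatorname{err}(a)-\operatorname{err}(b))\ge0$.

A *script* gives, for each power of two $K\ge D^4$, a sequence of at most $K$ statements of range $K$, called a *pass*. A pass begins with Round and tests every flag before using it in a guard. One algorithm must find each statement and evaluate its $f$, in polynomial time apart from calls to $Q_a(x)$ and $Q_b(x)$.

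Given a rule, depending on the counters, that says when $b$ is *preferred*, let **Compare** denote the test of $z$ by

$$f=\frac K2\big(\mathbf 1\{Q_b(x)=y\}-\mathbf 1\{Q_a(x)=y\}\big)\pm4,$$

with the plus sign exactly when $b$ is preferred. Errors are multiples of $1/m$, so Compare is decisive for $K\ge16m$. It activates the slot with the smaller error, and breaks ties by the rule.

## 3 Compiling Scripts

### 3.1 From a Script to a Loss

Each variable becomes a trainable weight. One further weight is the clock $\tau$. Write $\lfloor w\rceil$ for the integer nearest to $w$, and $\langle w\rangle$ for the distance to it. A counter $w$ is *clean* if $\langle w\rangle\le\frac14$, and its value is then $\lfloor w\rceil$. A flag $\zeta$ is *clean* if $|\zeta|\ge2$.

Let $H(t)=2t_+^2-4(t-\frac12)_+^2+2(t-1)_+^2$, where $t_+=\max(t,0)$. This function rises from $0$ to $1$ on $[0,1]$ and is constant elsewhere. The following functions have Lipschitz derivatives.

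| Function | Properties |
|---|---|
| $\psi(w)=H(3-8\langle w\rangle)$ | $1$ for $\langle w\rangle\le\frac14$; $0$ for $\langle w\rangle\ge\frac38$; $\lvert\psi'\rvert\le16$ |
| $\alpha(z)=H(\frac{z+1}2)$ | $0$ for $z\le-1$; $\alpha(z)+\alpha(-z)=1$; $0\le\alpha'\le1$ |
| $\chi(t)=H(2-\lvert t\rvert)$ | $1$ on $[-1,1]$; $0$ outside $[-2,2]$ |
| $\varphi(w)=H(2\langle w\rangle)$ | $\lvert\varphi'\rvert=16\min(\langle w\rangle,\frac12-\langle w\rangle)$ |

For a tuple of counters, $\Psi$ denotes the product of their $\psi$-values.

**The slots** contribute the term

$$E=1-\alpha(-z)\Psi(a)\,\mathbf 1\{Q_{\lfloor a\rceil}(x)=y\}-\alpha(z)\Psi(b)\,\mathbf 1\{Q_{\lfloor b\rceil}(x)=y\}.$$

We say that $\theta$ *displays* $Q$ if $E=\mathbf 1\{Q(x)\ne y\}$ for all $x,y$. This holds if $|z|\ge1$ and the active slot is clean and holds $Q$. It also holds, whatever $z$ is, if both slots are clean and hold $Q$.

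**A statement** has a potential $V\in[0,1]$. For Round, $V=\frac1K\sum_w\varphi(w)$, summed over all counters. For an assignment or test that writes the variable $w$,

$$V=\hat G\cdot\Psi(\text{all counters other than }w)\cdot\chi(w/K)\,\frac{(w-f)^2}{16K^2}.$$

Here $f$ is evaluated at the rounded counters. The factor $\hat G$ is $\alpha(\zeta)$ for the guard $\zeta>0$, is $\alpha(-\zeta)$ for $\zeta<0$, and is $1$ otherwise.

**The schedule** divides the clock into *ticks* $r=\lfloor\tau\rceil$. Let $\rho_0$ be the least power of two that is at least $D$, and put

$$K_e=\rho_e^4,\qquad\rho_{e+1}=\rho_eK_e^6.$$

*Epoch* $e$ consists of the ticks $\rho_e\le r<\rho_{e+1}$. Starting at $\rho_e$, each statement of the pass $K_e$ receives $K_e^5$ consecutive ticks. Let $V_r$ be the potential of the statement at tick $r$, and let $V_r=0$ at all unused ticks.

**The clock** is driven as follows. For $r\in\mathbb Z$ let $\gamma_r=4^{-\lfloor\log_2(|r|+1)\rfloor}$. Then $1\le(|r|+1)^2\gamma_r\le4$, neighboring terms differ by a factor of at most $4$, and $\sum_r\gamma_r=3$. The tails $\Gamma_r=\sum_{j\ge r}\gamma_j$ are dyadic rationals. Let $\Gamma(\cdot)$ interpolate them linearly, and put

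$$U(\tau)=\frac1{16}\int_{\tau-1/2}^{\tau+1/2}\Gamma(s)\,ds,\qquad\kappa(\tau)=2^{-11}\gamma_r\,\psi(\tau).$$

The loss that we want is

$$\ell(\theta;x,y)=(1-\kappa)E+\kappa\,\frac{1+V_r}2+U.\tag{2}$$

**Lemma 1** *For every example, the partial derivatives of $\ell$ are bounded by $17$, its gradient is $\beta$-Lipschitz with $\beta=CD$, and*

$$\gamma_r/128\le-\partial\ell/\partial\tau\le\gamma_r.\tag{3}$$

*Moreover $0\le\kappa<U\le\frac3{16}$, and $U\to0$ as $\tau\to\infty$.*

*Proof.* A rounded value changes only inside a region where the accompanying factor $\psi$ vanishes, so $\ell$ is continuously differentiable. Elsewhere the products above consist of bounded factors, each depending on one weight and having absolutely bounded first and second derivatives. So all second partials are bounded by an absolute constant. The first partials of $E$ and $V_r$ are bounded by $16$.

The number $-16U'$ is a convex combination of $\gamma_{r-1}$ and $\gamma_r$, so $\gamma_r/64\le-U'\le\gamma_r/4$. The rest of $\partial\ell/\partial\tau$ has absolute value at most $|\kappa'|\le\gamma_r/128$. This gives (3). Finally $U\ge\Gamma_{r+1}/16\ge\gamma_r/64>\kappa$, while $\Gamma\le3$ and $\Gamma(s)\to0$. □

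### 3.2 Gradient Descent Runs the Script

From now on $\eta\le\eta_0/D$, where the absolute constant $\eta_0$ makes $\eta\beta\le\frac12$ and $17\eta\le\frac18$. Thus a step moves each weight by at most $\frac18$.

By (3), the clock advances whatever the batches are. Tick $r$ lasts at most $129/(\eta\gamma_r)$ steps. Hence $\tau_t\to\infty$, and

$$\text{tick }\rho\ge|\tau_0|+1\text{ is reached within }C\rho^3/\eta\text{ steps.}\tag{4}$$

For $r\ge\tau_0+1$, the clock spends at least $1/(4\eta\gamma_r)$ steps in $[r-\frac14,r+\frac14]$, where $\psi=1$. Therefore

$$2^{-13}\le\sum_{t\text{ in tick }r}\eta\,\kappa(\tau_t)\le1.\tag{5}$$

Although the potentials fade, the clock slows down at the same rate, and every tick does the same order of work.

**Lemma 2** *Consider the steps belonging to one statement, in an epoch with $\rho_e\ge\tau_0+1$ and $K=K_e\ge C$. Suppose that all variables start in $[-K,K]$. In each of the following cases they stay there.*

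(a) *During Round, clean counters stay clean and keep their values, and clean flags do not move. A counter that starts at distance at least $e^{-K^3}$ from $\mathbb Z+\frac12$ ends clean.*

(b) *Suppose that all counters, and the flag in the guard if there is one, are clean at the start of an assignment. Then its counter ends clean with the correct value. The other counters and the clean flags do not move, and neither does this counter if the guard is false.*

(c) *Suppose that all counters are clean at the start of a decisive test of $\zeta$. The counters and the other clean flags do not move. With conditional probability at least $1-C/K^2$, the flag $\zeta$ ends clean with the sign of $F$ and, if it started clean with that sign, keeps the sign and satisfies $|\zeta|>1$ throughout.*

*At unused ticks, clean variables do not move.*

*Proof.* We have $\psi'=0$ at a clean counter and $\alpha'=0$ at a clean flag, and a false clean guard makes $V$ vanish. This gives all the claims that a variable does not move. A flag that is not being tested can move only while it lies in $(-1,1)$, so it stays in $[-K,K]$.

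(a) Within the cell of one integer, both $E$ and $V$ are nondecreasing in $\langle w\rangle$, for every example. So both push $w$ toward that integer. If $w$ is clean, only $V$ acts, and $\langle w\rangle$ is multiplied by $1-8\eta\kappa/K$. Otherwise the step is too short to pass the integer, and $\frac12-\langle w\rangle$ is multiplied by at least $1+8\eta\kappa/K$. By (5), these factors have product at least $\exp(2^{-11}K^4)\ge e^{K^3}$ over the statement. Hence $w$ becomes clean.

For the other two cases put $s_t=\eta\kappa(\tau_t)/(16K^2)$. By (5), over the statement,

$$2^{-17}K^3\le\sum_ts_t\le K^3.\tag{6}$$

(b) Let the guard be true. Then $w$ lies outside the active slot, so $\partial E/\partial w=0$. The update is $w\leftarrow w+s_t(f-w)$. By (6), $w$ ends within $2K\exp(-2^{-17}K^3)\le\frac14$ of $f$.

(c) By symmetry let $F\ge4$. The update is

$$\zeta_{t+1}=\zeta_t+s_t(f_t-\zeta_t)+g_t.$$

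Here $f_t$ is the batch mean of $f$, and $g_t$ comes from $E$. The term $g_t$ vanishes unless $\zeta=z$ and $|z_t|<1$, so $\zeta$ stays in $[-K,K]$. When $\zeta=z$, the conditional mean of $g_t$ is

$$\eta(1-\kappa)\,\alpha'(z_t)\,(\operatorname{err}(a)-\operatorname{err}(b))\ge0,$$

because the test is decisive. Its fluctuations may be far larger than $s_t$, and we shall not need to control them. Note that $s_t$ is determined by the past.

*The flag reaches $3$.* While $\zeta_t<3$, its conditional mean increment is at least $s_t(F-\zeta_t)\ge s_t$. Stop when $\zeta_t\ge3$ or the statement ends. This stopping time $T$ is bounded, so $\mathbb E\sum_{t<T}s_t\le2K$. By (6) and Markov's inequality, the flag fails to reach $3$ with probability at most $2^{18}/K^2$.

*The flag does not fall back.* Let $M_t=\sum_{j<t}s_j(f_j-F)$, summed from the start of the statement. This is a martingale. The statement comes after the opening Round, so $r\ge K^5$ and $s_t\le K^{-12}$. Hence $\mathbb EM_t^2\le K^2\cdot K^{-12}\cdot K^3$. By Doob's inequality, $\sup|M_t|\le\frac14$ except with probability $16K^{-7}$.

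On this event, let $\lambda\in\{2,3\}$ and suppose that the flag falls from at least $\lambda$ to at most $\lambda-1$. Let $t$ be the first time this is completed, and let $j$ be the last earlier time with $\zeta_j\ge\lambda$. Strictly between $j$ and $t$ the flag lies in $(1,3)$, where $g$ vanishes and $F-\zeta>0$. So

$$\zeta_t\ge\zeta_{j+1}+M_t-M_{j+1}\ge\lambda-\tfrac18-\tfrac12>\lambda-1,$$

a contradiction. The case $\lambda=3$ shows that the flag ends clean. The case $\lambda=2$ gives the last claim of (c). □

The early epochs may behave arbitrarily, since their tests need not be decisive and their counters need not be clean. But a late Round expands distances much more than the whole earlier run can have contracted them.

**Lemma 3** *Suppose that all tests with $K\ge16m$ are decisive. Let $\theta_0$ be uniform on a cube of side $\frac12$ inside $[-R,R]^D$. Let $0<\delta<1$ and $\Lambda\ge\max(R,D,m,1/\eta,1/\delta)$, and take the first epoch with $\rho_e\ge C\Lambda$. This epoch ends within $\Lambda^{O(1)}$ steps. With probability at least $1-\delta$, all counters are clean after its opening Round, and the conclusions of Lemma 2 hold for every later statement.*

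*Proof.* Since $\rho_{e+1}\le(C\Lambda)^{625}$, the time bound follows from (4). Put $K=K_e=\rho_e^4$. By (4), the epoch starts at some step $t$ with $\eta t\le K/40$. At that step all weights have absolute value at most $R+17\eta t\le K$.

Let $Z$ be the set of points of $[-K,K]^D$ at which some counter is within $e^{-K^3}$ of $\mathbb Z+\frac12$. Its volume is at most $2D(2K)^De^{-K^3}$. Fix the batches. One step multiplies the distance between any two points by at least $1-\eta\beta\ge e^{-2\eta\beta}$. So for $\eta t\le K/40$,

$$\operatorname{vol}\{\theta_0:\theta_t\in Z\}\le e^{2\eta\beta tD}\operatorname{vol}Z\le e^{K^2}\operatorname{vol}Z.$$

There are at most $K^2$ such $t$, and the initial cube has volume $2^{-D}$. The epoch therefore starts in $Z$ with probability at most

$$2^DK^2\cdot2D(2K)^De^{K^2-K^3}\le1/K.$$

Otherwise its Round cleans all counters, and Lemma 2 applies to each following statement in turn. Epoch $j$ has at most $K_j$ tests, so the total failure probability is at most $1/K+\sum_{j\ge e}C/K_j\le\delta$. □

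### 3.3 From the Loss to a Network

We use the following known facts (Siegelmann 1994; Siegelmann & Sontag 1995). A program on Boolean variables and binary stacks is simulated exactly, with constant slowdown, by a network of linear size with dyadic weights. A stack is held in one neuron, and bits are pushed and popped by fixed subnetworks. For $s\in[0,1]$ and a bit $h$, the product $hs=\sigma(s+h-1)$ provides conditional assignment.

**Lemma 4** *For each $q\in\{1,2\}$ there is a network with $D$ trainable weights whose loss (1) equals (2) for all $\theta,x,y$. Its size is linear in $D$ and the lengths of the algorithms for the library and the script. The data line settles in time polynomial in $|x|$, $D$, $\log(2+\|\theta\|)$, those lengths, and the times to evaluate $Q_{\lfloor a\rceil}(x)$ and $Q_{\lfloor b\rceil}(x)$. For $q=1$ so does the validation line. If $\theta$ displays $Q$, then*

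$$|p(\theta,x)-Q(x)|\le\kappa\quad\text{for all }x.\tag{7}$$

*Proof.* **The outputs.** Write $\ell_y=\ell(\theta;x,y)$ and put

$$p=\tfrac12(1+\ell_0-\ell_1),\qquad\omega=\tfrac12(\ell_0+\ell_1-1).$$

The two numbers $\ell_y-U$ lie in $[0,1]$ and have sum at least $1$. Hence $p\in[0,1]$ and $U\le\omega\le\frac12+U$. With $W=\omega+p(1-p)\in(0,1)$,

$$\ell_y=|p-y|+\omega=(p-y)^2+W.$$

So we need $v=1-\omega$ for $q=1$, and $v=1-\sqrt W$ for $q=2$. Substituting $E=\mathbf 1\{Q(x)\ne y\}$ in the formula for $p$ gives (7).

**Routines.** A *routine* is a straight-line sequence of operations

$$s:=1,\qquad s:=s'\pm s'',\qquad s:=s'/2,\qquad s:=s'_+,\qquad s:=\theta_is'$$

on a fixed number of real variables. It *multiplies by* a function $h(\theta,x)$ if it takes a signal $s$ to $sh$. Functions that have such routines are closed under sums, differences and products. They are also closed under $h\mapsto h_+$, since $sh_+=(s_+h)_+-((-s)_+h)_+$. They include the weights and the dyadic constants.

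Assume for the moment that all $|\theta_i|\le2^L-1$. For $s\ge0$, start with $t=|\theta_is|$ and replace $t$ by $2^ks-|t-2^ks|$ for $k=L-1,\dots,0,-1$. Each reflection preserves the distance of $t/s$ to $\mathbb Z$, so the result is $s\langle\theta_i\rangle$. Signed $s$ is handled by splitting it in two parts. Thus we can multiply by $\psi(\theta_i)$, $\varphi(\theta_i)$ and $\alpha(\pm\theta_i)$ exactly.

**Coefficients.** Some quantities in (2), namely $\gamma_r$, $1/K$, $f$, the indicators and the form of the current statement, are dyadic numbers computed from $x$ and rounded weights. To round $w$, put $t=w+2^L$, and for $k=L,\dots,0$ set

$$h_k=\sigma\big(4(t-2^k)+\tfrac52\big),\qquad t:=t-2^kh_k.$$

If $\langle w\rangle\le\frac38$, the $h_k$ are exactly the binary digits of $\lfloor w\rceil+2^L$. One update of a fixed universal stack network is a routine. So a routine can push these digits and $x$, simulate $L$ steps of the computation of a coefficient, and pop its digits in a fixed format. It multiplies $s\ge0$ by a digit $h$ as $\min(s,2^{L'}h)$, where $2^{L'}$ bounds $s$.

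If $\langle w\rangle>\frac38$, the digits may be meaningless. But every term of (2) that uses $\lfloor w\rceil$ has the factor $\psi(w)$, which is then zero. We multiply by these factors last, so the term is correct in both cases. For the term $\kappa V_r$ we use one summand for Round and one for each variable that might be written.

For $U$ we have $16U=\sum_r\Gamma_rB(\tau-r)$, where

$$B(t)=\tfrac12(\tfrac32-|t|)_+^2-\tfrac32(\tfrac12-|t|)_+^2.$$

The terms with $r\equiv j\pmod4$ sum to $\Gamma_{j+4\lfloor w\rceil}B(4\langle w\rangle)$, where $w=(\tau-j)/4$. The last factor vanishes for $\langle w\rangle\ge\frac38$, so the same method applies.

We obtain routines that multiply by $p$, $\omega$ and $W$. They are correct once $L$ exceeds the bit lengths of the rounded weights and the times needed for the relevant coefficients. Their lengths, and the logarithms of bounds on their values, are polynomial in $L$, $D$, $|x|$ and the lengths of the algorithms. For $q=2$ we use the first $L$ terms of

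$$1-\sqrt W=\sum_{k\ge1}\frac{2^{1-2k}}k\binom{2k-2}{k-1}(1-W)^k,$$

whose coefficients are dyadic.

**The network.** A controller, compiled from a stack program, stores $x$ and issues the routines for $L=1,2,\dots$, clearing the variables each time. It never reads the variables, so it runs correctly for every $\theta$. Each variable occupies two neurons, holding its positive and negative parts. Each operation is a fixed subnetwork whose result is written back by conditional assignment. The weight $\theta_i$ lies on a single edge, into a neuron computing $\sigma(\theta_is+\frac12)$, which is used for the two parts of a signal in turn.

All operations except $s:=1$ are positively homogeneous. The controller replaces the constant $1$ by a small power of two, so that all signals stay below $\frac12$, and doubles the results back at the end. It then overwrites the output neurons, which hold their values in between. From the first sufficient $L$ onward the data line is exact. The validation line is then exact for $q=1$, and converges for $q=2$. □

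## 4 Conclusions

Two scripts now give the results.

**Theorem 1** *Let $Q_0,Q_1,\dots$ be total functions $\{0,1\}^*\to\{0,1\}$, computed from $j$ and $x$ by one program of length $n$, and let $q\in\{1,2\}$. There is a network with $O(n)$ neurons and four trainable weights, all others frozen, with the following properties.*

1. *The loss (1) has a Lipschitz gradient, with an absolute constant, and has no stationary point on any training set. The data line settles within the time given in Lemma 4. At $(\tau,a,b,z)=(\frac12,0,0,-2)$ it computes $Q_0$ exactly.*
2. *Take any finite training set, any batch sizes and any $0<\eta\le\eta_0/4$. Let $j^*$ be the least index with the fewest training errors. For Lebesgue-almost every $\theta_0\in\mathbb R^4$, with probability one, the training loss tends to its infimum $\operatorname{err}(j^*)$, and*
$$\sup_{x\in\{0,1\}^*}|p(\theta_t,x)-Q_{j^*}(x)|\longrightarrow0.$$
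3. *If $\theta_0$ is uniform on a cube of side $\frac12$ in $[-R,R]^4$, then with probability at least $1-\delta$ this supremum stays below $10^{-3}$ after $\operatorname{poly}(j^*,m,R,1/\eta,1/\delta)$ steps.*

*Proof.* Take $d=1$ and $Q_{-j}=Q_j$, and prefer $b$ when $|b|<|a|$. The pass of range $K$ is:

> Round; Compare;
> for $j=0,\dots,K/4-1$: { If $z<0$ then $b:=j$; If $z>0$ then $a:=j$; Compare }.

Part 1 follows from Lemmas 1 and 4, since $\kappa(\frac12)=0$.

Apply Lemma 3 with $\Lambda=\max(R,4,m,1/\eta,1/\delta,j^*)$, and assume its good event. During the chosen epoch, $j^*$ is written into the idle slot. After the next Compare, the active slot holds $\pm j^*$.

From then on $\theta_t$ displays $Q_{j^*}$ at every step. Round, assignments and unused ticks leave the selector unmoved and the active slot clean with the same value. In a Compare there are two cases. Either both slots hold $\pm j^*$, or $F$ has the sign of $z$, and then Lemma 2(c) keeps the same slot active with $|z|>1$.

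Part 3 follows from (7), since $\kappa\le2^{-11}$. As $\kappa$ and $U$ tend to $0$, the supremum tends to $0$ and the loss tends to $\operatorname{err}(j^*)$. The mean of $E$ over $S$ is always at least $\operatorname{err}(j^*)$, and $U>\kappa$, so this limit is the infimum.

Since $\delta$ is arbitrary, convergence has probability one for a uniform point of any such cube. Fubini's theorem and a countable cover by cubes give Part 2. □

For program repair, fix a digital language with a finite alphabet of tokens, such as NEL with rational constants, and a polynomial time budget. A text answers $0$ if it is not a program or if it exceeds the budget. An *edit* inserts, deletes or replaces one token.

**Corollary 1** *A decision program $P$ of $n$ tokens that respects the budget compiles into a network with $O(n)$ neurons and four trainable weights, which computes $P$ with polynomial slowdown. Trained as in Theorem 1, it converges to a text with the fewest edits from $P$ among those with the fewest training errors.*

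*Suppose that the labels come from a text $Q$ within $k\ge1$ edits of $P$. Then:*

1. *The bound on the number of steps in Theorem 1 is $(n+k)^{O(k)}\operatorname{poly}(m,R,1/\eta,1/\delta)$.*
2. *For any input distribution, $O\big((k\log(n+k)+\log\frac1\delta)/\varepsilon\big)$ independent examples make the error probability of the limit at most $\varepsilon$, with confidence $1-\delta$.*
3. *There is a finite set of inputs such that, whenever $S$ contains them, the limit agrees with $Q$ on all inputs.*

*Proof.* List the results of all edit sequences in order of length, starting with $Q_0=P$. Then $Q$ has an index below $J=(n+k)^{O(k)}$, so $j^*<J$. This gives Part 1.

Part 2 is Occam's razor (Blumer *et al.* 1987). The probability that one of the first $J$ texts has error above $\varepsilon$ and yet fits the sample is at most $Je^{-\varepsilon m}$.

For Part 3, take one distinguishing input for each earlier text that is not equivalent to $Q$. □

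The repaired text can be read from the active slot and compiled again by Siegelmann's method. When $P$ is empty, SGD converges to a shortest text that fits the data within the budget, if any does.

**Theorem 2** *Let $\mathcal A$ be a polynomial-time algorithm that maps each finite set of examples to a hypothesis, which can be evaluated in polynomial time. For all $m,N\ge1$ and $q\in\{1,2\}$ there is a network of size $O(mN)$, with $D=O(mN)$ trainable weights and the rest frozen, with the following property. Let $S$ have at most $m$ examples, of length at most $N$, and suppose that $\mathcal A(S)$ fits $S$. Then for any batch sizes and any $0<\eta\le\eta_0/D$, Parts 2 and 3 of Theorem 1 hold in $\mathbb R^D$ with $\mathcal A(S)$ in place of $Q_{j^*}$, limiting loss $0$, and $\operatorname{poly}(m,N,R,1/\eta,1/\delta)$ steps. The data line settles in polynomial time.*

*Proof.* Code $(x,y)$ by the nonzero word $x\,1\,0^{N-|x|}\,y$. Let $d=m(N+2)$. Read $u\in\mathbb Z^d$ as $m$ words, taking each entry other than $1$ as $0$ and ignoring words that are not codes. Let $Q_u$ be the hypothesis of $\mathcal A$ on the resulting set.

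Use a third $d$-tuple of counters $c$ and a second flag $\zeta$, so that $D=3d+3$. After Round, the pass fills the words of $c$ bit by bit. For bit $k$ of word $i$, call an example *eligible* if its code begins with the first $k-1$ bits of word $i$ followed by $1$ and, when $i>1$, is lexicographically below word $i-1$. Execute:

> Test $\zeta$ by $\frac K2\mathbf 1\{\text{eligible}\}-4$; If *true* then $c_{ik}:=0$; If $\zeta>0$ then $c_{ik}:=1$.

For $K\ge16m$ this test is decisive, and it detects whether an eligible example exists. So $c$ receives the distinct codes of $S$ in decreasing order, followed by zero words. Thus $Q_c=\mathcal A(S)$.

Prefer $b$ when $b=c\ne a$. The pass continues with Compare, copies the bits of $c$ into the idle slot, and ends with Compare. It has $5d+3\le K$ statements.

Since $\operatorname{err}(c)=0$, a slot equal to $c$ wins against any slot that differs from $c$. Every later pass rebuilds the same $c$ before it compares. So on the good event of Lemma 3, the weights display $\mathcal A(S)$ from the end of the chosen epoch onward. The rest is as in Theorem 1. □

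Two features of Theorem 1 cannot be avoided.

*The exponent must grow with $k$.* Consider any model with $D$ weights whose data line is $\lambda$-Lipschitz in $\theta$ for every $x$, as ours is with a constant $\lambda$. Let $P$ look up a table of $n$ bits. Changing $k$ entries gives $\binom nk$ programs, distinguished by $n$ inputs. Weight vectors that compute two of them to within $\frac13$ are at least $1/(3\lambda)$ apart. By comparing volumes, one of these programs requires weights of norm at least $\big(\binom nk^{1/D}-1\big)/(6\lambda)$. For fixed $D$, $\lambda$ and $R$, and $k\le\sqrt n$, this takes $n^{\Omega(k)}$ steps of bounded length.

*"Almost every" cannot become "every" once examples may carry real weights.* Part 2 of Theorem 1 holds for weighted training sets by the same proof, with $1/m$ replaced by the least nonzero difference of two errors. For the obstruction we follow Yarotsky (2024). Take any model with $D$ weights whose loss (1) has a $\beta$-Lipschitz gradient, any $\theta_0$, and full-batch descent with $\eta\le1/\beta$. A point $\mu$ of the $\ell_1$ unit sphere in $\mathbb R^{D+1}$ assigns weights $|\mu_i|$ and labels $\mathbf 1\{\mu_i>0\}$ to $D+1$ fixed inputs.

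The iterate $\theta_t(\mu)$ is continuous in $\mu$, so the Borsuk–Ulam theorem gives a $\mu$ with $\theta_t(\mu)=\theta_t(-\mu)$. The labels of $\mu$ and $-\mu$ are opposite, so one of the two losses is at least $\frac14$. The sets of $\mu$ with loss at least $\frac14$ at time $t$ are therefore nonempty. They are compact, and they are nested because descent never increases the loss. Some $\mu$ lies in all of them and is never learned from $\theta_0$.

We have not shown that repair succeeds when all weights are trained, when there is only one output, or when the network must run without slowdown during training. These parts of Siegelmann's proposal are not settled here.
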